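# The Oracle Complexity of Identifiable Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a loss function identifiable if, whatever the distribution of outcomes, the stationary points of its expectation are minimizers. For real-valued reports, it is known that such a loss can essentially always be traded for a convex one, and hence minimized by standard algorithms. We show that for reports in $\mathbb{R}^k$, identifiability can take the place of convexity. *Every* Lipschitz identifiable loss can be minimized to accuracy $\varepsilon$ from $O(k^2\log(1/\varepsilon))$ evaluations of its expected value and gradient, regardless of its conditioning or the number of outcomes. For polynomially small $\varepsilon$ this bound is tight, even for smooth losses and randomized algorithms. The worst-case price of giving up convexity is thus a factor of $\Theta(k)$ in the number of queries.

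## 1 Introduction

A statistic, or *property*, of a distribution is elicitable when it minimizes the expectation of some loss function. Elicitability is what allows a property to be estimated by empirical risk minimization (ERM), but it does not say how the minimizer is to be found. For that purpose one usually asks for a convex loss.

For real-valued properties this request costs almost nothing. By work of Osband [20], Lambert [14], and Steinwart et al. [22], the continuous elicitable properties are essentially the *identifiable* ones, those determined by an equation that is linear in the distribution. Finocchiaro and Frongillo [6] show that this equation can be reweighted to become the first-order condition of a convex loss. In particular, a sufficiently smooth loss whose expectation never has a second critical point can be replaced by a convex one. Their motivation is that convexity supplies algorithms for ERM, and they close by asking about vector-valued properties.

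We take up the algorithmic question behind theirs. Suppose a loss on $\mathbb{R}^k$ has no spurious stationary points, for any distribution. Can it be minimized as quickly as a convex loss? For one function at a time the hypothesis seems of little use, as the minimizer may lie at the end of a long, shallow, winding valley. What elicitation adds is that the hypothesis holds for all mixtures. The expected losses need not be convex functions, but they form a convex *set* of functions.

In this paper we show that this is enough, and determine how much is lost. Convex losses can be minimized with $O(k\log(1/\varepsilon))$ first-order queries, and for identifiable losses the answer is $\Theta(k^2\log(1/\varepsilon))$. For the upper bound, we find a report at which any answer rules out a $1/(k+1)$ fraction of the remaining candidates. For the lower bound, we construct an identifiable loss that contains $\Omega(k)$ independent convex problems, each of dimension $\Omega(k)$, on the same coordinates. Our bounds count queries, that is, passes over the data. We do not bound the computation between queries.

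We first describe the setting and earlier work (§ 2), and then present the main result (§ 3). Next we explain the ideas behind the lower bound (§ 4), give examples (§ 5), and discuss open questions (§ 6). The Appendix proves the lower bound in full.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $[d]=\{1,\dots,d\}$, and $\Delta(\mathcal Y)$ for the distributions on an outcome space $\mathcal Y$. The normal cone of a convex set $\mathcal R$ at $r$ is $N(r)=\{v:\langle v,r'-r\rangle\le 0\text{ for all }r'\in\mathcal R\}$.

## 2 Setting and Background

Let the report space $\mathcal R$ be a compact convex subset of the unit ball of $\mathbb R^k$, and let $\mathcal P\subseteq\Delta(\mathcal Y)$ be convex. The outcome space is arbitrary. For a loss $L$, write
$$L(r,p)=\mathbb E_{Y\sim p}L(r,Y),\qquad V(r,p)=\nabla_r L(r,p).$$
We assume that each $L(\cdot,p)$ is continuously differentiable and, as a normalization, 1-Lipschitz. Both $L$ and $V$ are affine in $p$.

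**Definition 1.** *A loss $L$ elicits a property $\Gamma:\mathcal P\to\mathcal R$ if $\Gamma(p)$ is the unique minimizer of $L(\cdot,p)$ for each $p\in\mathcal P$. A report $r$ is $\varepsilon$-optimal for $p$ if $L(r,p)\le\min_{r'}L(r',p)+\varepsilon$.*

A function $V$ is said to identify $\Gamma$ when $V(r,p)=0$ holds exactly at $r=\Gamma(p)$. We are interested in losses whose gradient plays this role, and extend the term to them. Our definition allows ties and minimizers on the boundary.

**Definition 2.** *A report $r$ is* stationary *for $p$ if $-V(r,p)\in N(r)$, and $\delta$-stationary if $\operatorname{dist}(-V(r,p),N(r))<\delta$. The loss $L$ is* identifiable *if for every $\varepsilon>0$ there is a $\delta>0$ such that, for all $p\in\mathcal P$, every $\delta$-stationary report is $\varepsilon$-optimal.*

No rate relating $\delta$ to $\varepsilon$ is assumed. Suppose the functions $L(\cdot,p)$ form a compact set in the $C^1$ norm, as they do when $\mathcal Y$ is finite and $\mathcal P=\Delta(\mathcal Y)$. Then Definition 2 says only that *every stationary report is optimal*. Indeed, the graph of $N$ is closed, so counterexamples with $\varepsilon$ fixed and $\delta\to0$ accumulate at a stationary report which is not optimal.

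**Definition 3.** *An algorithm knows $L$ and $\mathcal P$ but not $p$. A* query *at $r\in\mathcal R$ returns $L(r,p)$ and $V(r,p)$. The algorithm* minimizes $L$ to accuracy $\varepsilon$ *if, for every $p\in\mathcal P$, it outputs an $\varepsilon$-optimal report, with probability at least $2/3$ if it is randomized.*

In ERM, $p$ is the empirical distribution and a query is one pass over the data.

### 2.1 Relevant prior work

The hypothesis of Definition 2 is natural in elicitation. By Osband's principle [20, 8], under regularity conditions the gradient of a loss eliciting an identifiable property is a matrix $h(r)$ times an identification function. The gradient then identifies the property wherever $h(r)$ is invertible. For $k=1$, Finocchiaro and Frongillo [6] choose this weight so as to make the loss convex, and Barczy and Páles [1] obtain a related monotone representation on general outcome spaces. In higher dimensions, work on convex elicitation has concentrated on the number of coordinates a convex surrogate needs [9, 7].

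Our benchmark is the center-of-gravity method for convex functions.

**Theorem 1** (Levin [16], Newman [19]). *Let $f$ be a continuous convex function on a convex body in $\mathbb R^k$. Then $O(k\log(2/\varepsilon))$ value and subgradient queries suffice to find a point whose value is within $\varepsilon(\max f-\min f)$ of the minimum.*

This bound is optimal for small $\varepsilon$ [18, 3]. Without convexity, even finding an approximately stationary point in the plane takes a number of queries polynomial in $1/\varepsilon$ [23].

Functions whose stationary points are minimizers are called *invex*, following Hanson [10]. Martínez-Legaz [17] shows that finitely many functions are invex with a common kernel exactly when all their nonnegative combinations are invex. This is the structure we assume, though that work does not concern query complexity.

Logarithmic dependence on $1/\varepsilon$ is known for several particular nonconvex classes, such as star-convex functions [15]. The closest results to ours use centerpoints. Rusciano [21] obtains a query bound quadratic in the dimension for geodesically convex functions on Hadamard manifolds. Chen, Li, and Yannakakis [4] and Haslebacher et al. [11] obtain such bounds for fixed points of $\ell_\infty$ and $\ell_p$ contractions, using Brouwer's theorem to find a balanced query. Our upper bound follows their elimination scheme, and its topological step is in the spirit of Karasev's central point theorem [12]. In those optimization results, the cuts come from a given metric. We show that closure under mixtures supplies the cuts with no metric at all, and that at this generality the extra factor of $k$ is necessary.

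## 3 Main Result

Let us first see why closure under mixtures should help. Keep a finite list of candidate reports, and discard a candidate once a query shows that it cannot do much better than the queried report. Suppose that at every report some answer would spare nearly all candidates. Gluing these answers together gives a vector field, and this field has a stationary point. Only $k+1$ answers need to be glued at any one point, so some candidate is spared by all of those used there. Mixing the distributions responsible for sparing it then produces a spurious stationary point.

The argument does not use that $V$ is a gradient, so we state it abstractly. Let $V:\mathcal R\times\mathcal P\to\mathbb R^k$ be continuous in $r$ and affine in $p$. Fix $\delta>0$ and a finite set $Z$ of candidates. For each $z\in Z$ and $r\in\mathcal R$, let a set $B_z(r)\subseteq\mathcal P$ be given. One may think of $B_z(r)$ as the distributions under which $z$ shows $r$ to be wrong. We impose three conditions.

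**Condition 1.** *Each set $B_z(r)$ is convex.*

**Condition 2.** *For each $z$ and $p$, the set $\{r:p\in B_z(r)\}$ is open in $\mathcal R$.*

**Condition 3.** *If $p\in B_z(r)$, then $r$ is not $\delta$-stationary for $p$.*

**Proposition 1.** *Under Conditions 1–3, there is a deterministic algorithm which evaluates $V(\cdot,p)$ at no more than $1+(k+1)\ln|Z|$ reports, such that for every $z\in Z$ one of these reports $r$ has $p\notin B_z(r)$. The evaluations may have arbitrary errors of norm less than $\delta$.*

*Proof.* Say that $z$ *survives* the answer $g\in\mathbb R^k$ at $r$ if some $q\in B_z(r)$ has $|V(r,q)-g|<\delta$. We claim that for every nonempty $S\subseteq Z$ there is a report at which, whatever the answer, at most $\frac{k}{k+1}|S|$ members of $S$ survive.

Suppose not. Then for each $x\in\mathcal R$ there are an answer $g_x$, a set $S_x\subseteq S$ with $|S\setminus S_x|<|S|/(k+1)$, and distributions $q_{x,z}$ such that
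$$q_{x,z}\in B_z(r)\quad\text{and}\quad |V(r,q_{x,z})-g_x|<\delta\qquad\text{for all }z\in S_x \tag{1}$$
holds at $r=x$. By Condition 2 and continuity, (1) holds for all $r$ in a relatively open neighborhood $U_x$ of $x$.

These neighborhoods cover the compact set $\mathcal R$. The hat functions of a sufficiently fine triangulation of $\mathbb R^k$ therefore give a finite continuous partition of unity $(\psi_i)$ on $\mathcal R$ with two properties: each $\psi_i$ vanishes outside some $U_{x_i}$, and at most $k+1$ of them are nonzero at any point. Let
$$g(r)=\sum_i\psi_i(r)\,g_{x_i}.$$
By Brouwer's theorem, the map sending $r$ to the projection of $r-g(r)$ onto $\mathcal R$ has a fixed point $r^*$. This means that $-g(r^*)\in N(r^*)$.

At most $k+1$ indices have $\psi_i(r^*)>0$, so the corresponding sets $S_{x_i}$ have a common member $z$. Summing over these indices, let $q=\sum_i\psi_i(r^*)\,q_{x_i,z}$. By (1) and Condition 1 we have $q\in B_z(r^*)$. By (1) and the fact that $V$ is affine in its second argument, $|V(r^*,q)-g(r^*)|<\delta$. Thus $r^*$ is $\delta$-stationary for $q$, which contradicts Condition 3 and proves the claim.

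The algorithm starts from $S=Z$, queries the report given by the claim, keeps the survivors, and repeats. After at most $1+(k+1)\ln|Z|$ queries, $S$ is empty. If $z$ was discarded at $r$, then $p\notin B_z(r)$, since otherwise $q=p$ would have let $z$ survive. $\square$

The factor $k+1$ may look like an artifact, since for convex functions a query at the center of gravity removes a constant fraction of the volume. Our main technical result shows that it is not. We outline the proof in § 4 and give it in the Appendix.

**Proposition 2.** *There are absolute constants $c,C>0$ with the following property. For all $k\ge4$ and $\varepsilon\le k^{-C}$, there are a finite set $\mathcal Y$, a cube $\mathcal R$ in the unit ball of $\mathbb R^k$, and a 1-Lipschitz loss $L$ of class $C^\infty$ such that:*

1. *For every $p\in\Delta(\mathcal Y)$, there is exactly one stationary report. It lies in the interior of $\mathcal R$, and the Hessian of $L(\cdot,p)$ there is positive definite.*
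2. *Every randomized algorithm minimizing $L$ to accuracy $\varepsilon$ makes at least $ck^2\log(1/\varepsilon)$ queries in the worst case.*

Together, the two propositions give our main result.

**Theorem 2.** *For $\varepsilon\in(0,1)$, every identifiable loss can be minimized to accuracy $\varepsilon$ by a deterministic algorithm making at most*
$$1+k(k+1)\ln(7/\varepsilon)$$
*queries. For $k\ge4$ and $\varepsilon\le k^{-C}$, the worst-case query complexity of an identifiable loss is $\Theta(k^2\log(1/\varepsilon))$, for both deterministic and randomized algorithms.*

*Proof.* Choose $\delta$ so that $\delta$-stationary reports are $\varepsilon/3$-optimal. Let $Z\subseteq\mathcal R$ be an $\varepsilon/3$-net with $|Z|\le(1+6/\varepsilon)^k\le(7/\varepsilon)^k$, and define
$$B_z(r)=\{p\in\mathcal P: L(r,p)>L(z,p)+\varepsilon/3\}.$$
Condition 1 holds because $L$ is affine in $p$, Condition 2 by continuity, and Condition 3 by the choice of $\delta$.

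Run the algorithm of Proposition 1. Some $z\in Z$ is $\varepsilon/3$-optimal for $p$, and some queried report has $L(r,p)\le L(z,p)+\varepsilon/3$. Hence the queried report of least value is $2\varepsilon/3$-optimal.

For the lower bound, the loss of Proposition 2 is identifiable, since $\mathcal Y$ is finite and the only stationary report must be the minimizer. $\square$

The proof tolerates errors below $\delta$ in the gradients and up to $\varepsilon/6$ in the values. The conditioning of a loss thus affects the precision required of each query, but not the number of queries.

We record two consequences. The first restates the upper bound without reference to distributions.

**Corollary 1.** *Let $\mathcal F$ be a known convex set of 1-Lipschitz functions on $\mathcal R$, compact in the $C^1$ norm. If every stationary point of every member of $\mathcal F$ is a global minimizer, then an unknown $f\in\mathcal F$ can be minimized to accuracy $\varepsilon$ with $1+k(k+1)\ln(7/\varepsilon)$ first-order queries.*

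*Proof.* Take $\mathcal Y=\mathcal F$ and $L(r,f)=f(r)$, and let $\mathcal P$ consist of the finitely supported distributions. The expected losses are exactly the members of $\mathcal F$, so $L$ is identifiable by compactness. $\square$

The second applies to identifiable properties that may have no loss at all.

**Corollary 2.** *Let $V:\mathcal R\times\mathcal P\to\mathbb R^k$ be 1-Lipschitz in $r$ and affine in $p$, with $V(\Gamma(p),p)=0$ for a property $\Gamma:\mathcal P\to\mathcal R$. Suppose that for some $\kappa\ge1$ and all $r,p$,*
$$|r-\Gamma(p)|\le\kappa\operatorname{dist}(-V(r,p),N(r)).$$
*Then $O(k^2\log(2\kappa/\varepsilon))$ evaluations of $V(\cdot,p)$ determine $\Gamma(p)$ to within distance $\varepsilon\in(0,1)$.*

*Proof.* Let $\delta=\varepsilon/(3\kappa^2)$ and let $Z\subseteq\mathcal R$ be a $\delta/2$-net of size at most $(1+4/\delta)^k$. Put $B_z(r)=\{p:|V(z,p)|<\delta\}$ if $|r-z|>2\kappa\delta$, and $B_z(r)=\emptyset$ otherwise. Conditions 1 and 2 are immediate. If $p\in B_z(r)$, then $|z-\Gamma(p)|<\kappa\delta$ and so $|r-\Gamma(p)|>\kappa\delta$, which gives Condition 3.

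Apply Proposition 1 to a $z$ within $\delta/2$ of $\Gamma(p)$. Some queried report has $|r-z|\le2\kappa\delta$, and therefore $|V(r,p)|<3\kappa\delta$. The queried report with the smallest $|V(r,p)|$ is then within $3\kappa^2\delta=\varepsilon$ of $\Gamma(p)$. $\square$

## 4 Proof Sketch and Intuition

We now describe the loss of Proposition 2. Let $d$ be about $k/3$, and let $\ell$ be a small multiple of $\log(1/\varepsilon)$.

**One convex problem.** We begin with a convex function on $\mathbb R^{2d}$ that is expensive to minimize, although its minimizer has a short description. The coordinates form $d$ blocks, each hiding a binary search of depth $\ell$. One block is special, but the only way to recognize it is to finish its search. The function is a maximum over the blocks, so a query reveals $O(1)$ bits on average, and minimization takes $\Omega(d\ell)$ queries. Yet the minimizer is supported on the special block, and is encoded by one real number $\theta$ with $O(\ell)$ digits, which we call its *label*.

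**Many convex problems.** We now pose $d$ such problems on the same coordinates $u$. A clock coordinate $t$ decides which is visible, problem $s$ being active near $t=s$. Each problem has one further coordinate $w_s$ in which to record its label.

The loss pushes the clock forward. From time $s$ onward, however, advancing the clock is very costly unless $w_s$ lies in a narrow well around the correct label. This penalty is constant in $w_s$ outside the well, so it gives no hint of where the well is. To approach the minimum, an algorithm must solve all $d$ problems, one at a time, at a total cost of $\Omega(d^2\ell)$.

**Ruling out stationary points.** Narrow wells ordinarily create spurious stationary points, and we must exclude these for every mixture of outcomes. Before time $s$, the $s$th penalty is so small that a quadratic regularizer dominates its negative curvature. After time $s$, the clock can be stationary only if nearly all the probability mass shares one label, whose well contains $w_s$.

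Outcomes with the same label have the same approximate minimizer in problem $s$. So while that problem is active, it pulls $w_s$ into the flat bottom of the well. By the time the problem fades, the well is deep enough to hold $w_s$ unaided. Every stationary point therefore has a positive definite Hessian, and a degree argument shows that there is only one.

**Smoothness.** Smoothing a maximum creates a further difficulty, since a query at a tie would reveal all blocks at once. We prevent this by lowering the pieces of the maximum by small, hidden, random amounts.

## 5 Examples

**1. Hidden and geodesic convexity.** Suppose any two reports are joined by a differentiable path $[0,1]\to\mathcal R$ of initial speed at most $A$, along which every $L(\cdot,y)$ is convex. Following such a path to a minimizer shows that $\delta$-stationary reports are $A\delta$-optimal, so $L$ is identifiable. This covers differentiable convex losses after a smooth change of coordinates, and geodesically convex losses such as those for Fréchet means, as in [21].

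A change of coordinates cannot account for Theorem 2 in general. For large $k$, no diffeomorphism onto a convex body makes the loss of Proposition 2 convex, since Theorem 1 would then contradict the lower bound.

**2. Contractions.** Fix any norm on $\mathbb R^k$. By John's theorem, we may choose coordinates in which it is within a factor $\sqrt k$ of the Euclidean norm. The maps $T:\mathcal R\to\mathcal R$ that contract this norm by a factor $1-\gamma$ form a convex set. Let $V(r,T)=(r-T(r))/(2\sqrt k)$, which is 1-Lipschitz and identifies the fixed point.

Since $T(r)\in\mathcal R$, we have $\operatorname{dist}(-V,N(r))=|V|$, and Corollary 2 applies with $\kappa=2k/\gamma$. Thus $O(k^2\log(2k/(\gamma\varepsilon)))$ evaluations locate the fixed point. Bounds of the form proved for $\ell_p$ norms in [4, 11] therefore hold for every norm.

**3. A single spurious stationary point.** Elicitability alone does not suffice in Theorem 2. Take $2^{\Omega(k)}$ unit vectors $v_y$ with pairwise inner products below $1/2$. On the unit ball, define
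$$h_y(r)=10\max\{0,\langle v_y,r\rangle-0.9|r|\},\qquad L(r,y)=|r|^4+|r|^3-2h_y(r)^3 .$$
This loss is $C^2$ and $O(1)$-Lipschitz. The cones $\{h_y>0\}$ are disjoint, and $h_y(r)\le|r|$ with equality only on the ray through $v_y$. It follows that $L$ elicits the continuous property which equals $\frac34(2p_y-1)v_y$ if some $p_y>1/2$, and equals $0$ otherwise.

The only report that can be stationary without being optimal is the origin. Nevertheless, when $p$ is a point mass at $y$, the minimum is $-27/256$, while the loss equals $|r|^4+|r|^3$ outside the cone of $v_y$. Reaching a small constant accuracy requires finding that cone, which takes $2^{\Omega(k)}$ queries.

## 6 Conclusion and future work

We have shown that identifiable losses in any dimension can be minimized with $O(k^2\log(1/\varepsilon))$ queries, and that no better bound holds in general. The result bears on settings where access to the data is the scarce resource. For instance, parties holding separate data sets can minimize their pooled loss by exchanging $O(k^3\log(1/\varepsilon))$ rounded numbers each, however large the data sets or the outcome space. Several questions remain.

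**Running time.** Our query points come from a fixed-point theorem. As a single function is already a convex set of functions, a polynomial running time would need further assumptions. It would be useful to know for which losses the query points can be found efficiently.

**Moderate accuracy.** For constant $\varepsilon$, convex losses need a number of queries independent of $k$. For identifiable losses Theorem 2 gives $O(k^2)$, and our lower bound does not apply.

**Value queries.** For finite $\mathcal Y$, finite differences turn Theorem 2 into a bound of $O(k^3\log(1/\varepsilon))$ exact evaluations of the expected loss alone. Kerger [13] proves a near-quadratic lower bound for convex functions in this model. Do identifiable losses again cost a further factor of $k$?

## A Proving the Lower Bound

Our convex building blocks adapt the nested binary searches of Nemirovski and Yudin [18], and their analysis resembles the string-guessing argument of Braun et al. [3]. Independent convex problems are also placed in separate slices in lower bounds for mixed-integer optimization [2]. Here the slices must be joined smoothly, without creating a spurious stationary point for any mixture.

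Let $k\ge4$ and $\varepsilon\le k^{-C}$, and set
$$d=\Big\lfloor\frac{k-1}{3}\Big\rfloor,\qquad \ell=\Big\lfloor\frac{\log_2(1/\varepsilon)}{190}\Big\rfloor,\qquad \sigma=16^{-\ell},\qquad \eta=2^{-10\ell},\qquad \rho=\eta^2 .$$
Taking $C$ large ensures that $2^\ell\ge256k^4\ell$, and that $\eta$ is below any given absolute constant. In particular $k\le1/\eta$. All constants in $O(\cdot)$ are absolute.

Write a point of $\mathbb R^k$ as $x=(t,u,w)$, with $t\in\mathbb R$, $u\in\mathbb R^{k-1-d}$ and $w\in\mathbb R^d$. Name the first $2d$ coordinates of $u$ as $\lambda_1,\beta_1,\dots,\lambda_d,\beta_d$.

**Puzzles.** A *puzzle* $\xi$ consists of a special index $j^*\in[d]$ and, for each *block* $j\in[d]$, signs $b_{j,1},\dots,b_{j,2\ell}\in\{\pm1\}$ and integers $1\le n_{j,1}<\dots<n_{j,\ell}$. It is *tame* if all these integers are at most $2^\ell$. Define
$$\alpha_{j,i}=\sum_{m=1}^{i}b_{j,m}4^{-m},\qquad \alpha_j=\alpha_{j,2\ell},\qquad \theta(\xi)=j^*+\alpha_{j^*}.$$
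We call $\theta(\xi)$ the *label*. Note that $|\alpha_j-\alpha_{j,i}|<4^{-i}/3$ for $i\ge0$. Different choices of $j^*$, or of the signs of block $j^*$, give labels at least $\sigma$ apart. A label $\theta$ therefore determines the vector $u_\theta$ with $(\lambda_{j^*},\beta_{j^*})=(1,\alpha_{j^*})$ and all other coordinates zero.

Define the convex 1-Lipschitz functions
$$h_{j,i}(u)=4^{-i}\big(|\beta_j-\alpha_{j,i}\lambda_j|-\tfrac12 4^{-i}\lambda_j\big)\qquad(1\le i\le\ell),$$
$$h_{j,\ell+1}(u)=\tfrac{\sigma}{16}\big(|\beta_j-\alpha_j\lambda_j|+\mathbf 1\{j\ne j^*\}\,|\lambda_j|\big).$$
With $n_{j,\ell+1}:=n_{j,\ell}$, we call the functions $h_{j,i}-2\rho n_{j,i}$ the *pieces* of $\xi$, and let $F_\xi$ be their maximum. For $v\in\mathbb R$, put
$$G^\circ_\xi(u,v)=\frac{F_\xi(u)+|e_1|+|e_2|}{4d^2},\qquad e_1=\sum_j\lambda_j-1,\qquad e_2=v-\sum_j(j\lambda_j+\beta_j).$$
Let $G_\xi$ be the convolution of $G^\circ_\xi$ with a fixed smooth probability density supported in the ball of radius $\rho$. We use two lemmas, which are proved at the end.

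**Lemma 1.** *The function $G_\xi$ is smooth, convex and 1-Lipschitz. If $\xi$ is tame with label $\theta$, then $|(u_\theta,\theta)|\le1/\eta$, $|G_\xi(u_\theta,\theta)|\le1$, and*
$$G_\xi(u,v)\ge G_\xi(u_\theta,\theta)+\eta\qquad\text{whenever }|v-\theta|\ge\sigma/4 .$$

**Lemma 2.** *For $i\le\ell$, let $H_{j,i}(u)$ be the larger of the two values that $h_{j,i}(u)$ takes for $b_{j,i}=\pm1$, so that $H_{j,i}$ is determined by $b_{j,1},\dots,b_{j,i-1}$. Then $H_{j,1}\ge\dots\ge H_{j,\ell}\ge h_{j,\ell+1}$ everywhere.*

**The loss.** Set
$$a=\eta^8,\qquad \mu=\eta^{12},\qquad K=\eta^{-7},\qquad \tau=\eta^{22},\qquad D=2\eta^{-4}.$$
We need three smooth functions on $\mathbb R$.

- The *window* $\chi$ is a fixed function with values in $[0,1]$. It equals 1 on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$.
- The *well* is $W(v)=W_0(v/\sigma)$, where $W_0$ is a fixed even function, nondecreasing on $[0,\infty)$. We require that $W_0=0$ on $[0,\frac14]$, that $W_0=1$ on $[\frac12,\infty)$, and that $W_0''\ge0$ wherever $W_0\le\frac12$. Integrating a symmetric unimodal bump on $[\frac14,\frac12]$ gives such a function.
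- The *ramp* is $\varphi(t)=K\tau\ln(1+e^{t/\tau})$.

Direct calculation gives $\varphi(t)\ge K\max\{t,0\}$, $0<\varphi'<K$ and $\varphi''>0$, as well as
$$\varphi'(t)\ge K/2\ \text{ for }t\ge0,\qquad\quad \varphi(t)\le K\tau\ \text{ and }\ \varphi'(t)^2\le K\tau\,\varphi''(t)\ \text{ for }t\le0. \tag{2}$$

For a tuple of puzzles $y=(\xi_1,\dots,\xi_d)$, define
$$\Lambda(x,y)=\frac{(t-d-1)^2}{2}+\frac{\mu}{2}\big(|u|^2+|w|^2\big)+\sum_{s=1}^d\Big[a\,\chi(t-s)\,G_{\xi_s}(u,w_s)+\varphi(t-s)\,W\big(w_s-\theta(\xi_s)\big)\Big].$$
Let $\mathcal Y$ be the finite set of tuples of tame puzzles, and let $\Omega=[-D,D]^k$. The diameter of $\Omega$ is at most $4\eta^{-9/2}$, so Lemma 1 gives
$$a\,|G_\xi|=O(\eta^3)\quad\text{on }\Omega,\text{ for tame }\xi. \tag{3}$$
At most one window $\chi(t-s)$ is nonzero near any given $t$.

**Claim 1.** *For every $p\in\Delta(\mathcal Y)$, the function $f=\Lambda(\cdot,p)$ has exactly one stationary point in $\Omega$. This point is interior, and the Hessian there is positive definite.*

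*Proof.* **The boundary.** We check that $\pm\partial_if>0$ on each face $x_i=\pm D$. For a coordinate of $u$ or $w$, the regularizer contributes $\mu D=2a$, the puzzles contribute at most $a$ in absolute value, and the wells contribute nothing. At $t=D$ we have $\partial_tf\ge D-d-1>0$. At $t=-D$ we have $\partial_tf\le-D+dKe^{-D/\tau}<0$. In particular, no boundary point is stationary.

**The wells.** Let $x=(t,u,w)$ satisfy $\nabla f(x)=0$. Fix $s$, and let $\omega(v)=\mathbb E_p\,W(v-\theta(\xi_s))$. In a direction $(\dot t,\dot u,\dot w)$, the term $\varphi(t-s)\,\omega(w_s)$ of $f$ has second derivative
$$E_s=\varphi''\omega\,\dot t^2+2\varphi'\omega'\,\dot t\,\dot w_s+\varphi\,\omega''\,\dot w_s^2 .$$
We will show that
$$E_s\ge-\tfrac{\mu}{2}\dot w_s^2-16a\,|\dot t|\,|\dot w_s| . \tag{4}$$

*Case 1: $t\le s$.* Let $M=\sup|W''|=O(\eta^{-2})$. Since $\omega\ge0$ and $|\omega''|\le M$ on $\mathbb R$, Taylor's theorem gives $(\omega')^2\le2M\omega$. With (2), this yields $(\varphi'\omega')^2\le2K\tau M\,\varphi''\omega$. The first two terms of $E_s$ therefore sum to at least $-2K\tau M\dot w_s^2$, and the third is at least $-K\tau M\dot w_s^2$. As $3K\tau M=O(\eta^{13})$ is less than $\mu/2$, we obtain (4).

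In the remaining cases $t>s\ge1$. The wells all contribute nonnegative amounts to $\partial_tf$, so $\partial_tf=0$ and (3) give $\varphi'(t-s)\,\omega(w_s)\le d+O(\eta^3)\le k$. By (2),
$$\omega(w_s)\le2k/K\le2\eta^6 .$$
Hence $w_s$ is at distance less than $\sigma/2$ from some label $\theta$, and at distance more than $\sigma/2$ from all others. Near $w_s$ we thus have $\omega=q+(1-q)W(\cdot-\theta)$, where $q=\Pr_p[\theta(\xi_s)\ne\theta]$. It follows that
$$q\le2\eta^6\qquad\text{and}\qquad W(w_s-\theta)\le2\eta^6 . \tag{5}$$

*Case 2: $s<t\le s+\frac14$.* Here $\chi(t-s)=1$. Suppose that $|w_s-\theta|\ge\sigma/4$, and differentiate $f$ along the vector from $(u,w_s)$ to $(u_\theta,\theta)$, holding the other coordinates fixed. By convexity, Lemma 1 and (5), the puzzle term contributes at most
$$a\,\mathbb E_p\big[G_{\xi_s}(u_\theta,\theta)-G_{\xi_s}(u,w_s)\big]\le a\big(-(1-q)\eta+4q\,\eta^{-9/2}\big)\le-\eta^9/2 .$$
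By convexity again, the regularizer contributes at most $\frac\mu2|(u_\theta,\theta)|^2\le\eta^{10}/2$. The well contributes at most 0. The derivative is therefore negative, a contradiction. So $|w_s-\theta|<\sigma/4$, whence $\omega'=\omega''=0$ at $w_s$ and $E_s\ge0$.

*Case 3: $t>s+\frac14$.* By (5) and the choice of $W_0$, we have $\omega''(w_s)\ge0$. The equation $\partial_{w_s}f=0$ gives $\varphi\,|\omega'|\le a+\mu|w_s|\le2a$. Also $\varphi'\le K\le4\varphi$ at $t-s$. Hence $|\varphi'\omega'|\le8a$, and (4) follows.

**The Hessian.** Let $\dot z=(\dot u,\dot w)$. Each $G_\xi$ is convex and 1-Lipschitz, so by (3) the puzzle terms contribute at least $-O(\eta^3)\dot t^2-O(a)|\dot t||\dot z|$ to the second derivative of $f$. Adding the quadratic terms and (4), the second derivative is at least
$$\tfrac12\dot t^2+\tfrac\mu2|\dot z|^2-O(a\sqrt k)\,|\dot t|\,|\dot z| .$$
This form is positive definite, because $a^2k\le\eta^{15}=\eta^3\mu$.

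**Uniqueness.** By the boundary calculation, the linear homotopy from $\nabla f$ to the identity never vanishes on $\partial\Omega$. So $\nabla f$ has Brouwer degree 1. When all zeros of a $C^1$ map are nondegenerate, its degree is the sum of the signs of its Jacobian determinants at those zeros [5, Chapter 1]. Every sign here is $+1$, so there is exactly one zero. $\square$

Say that $x=(t,u,w)$ *solves* $y$ if $|w_s-\theta(\xi_s)|<\sigma/2$ for every $s$.

**Claim 2.** *For $y\in\mathcal Y$, the function $\Lambda(\cdot,y)$ is $\eta^{-13}$-Lipschitz on $\Omega$, and every point of $\Omega$ whose value is within $1/10$ of the minimum solves $y$.*

*Proof.* The derivatives of the well terms in $w$ form a vector of norm at most $\sqrt d\,K(D+1)\sup|W'|=O(\eta^{-25/2})$. All other contributions to the gradient are $O(\eta^{-8})$. This gives the Lipschitz bound.

At $t=d+1$, $u=0$ and $w_s=\theta(\xi_s)$, the loss is at most $\mu d\eta^{-2}\le\eta^9$. If $x$ does not solve $y$, then some well takes the value 1, so by (3),
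$$\Lambda(x,y)\ge\tfrac12(t-d-1)^2+K\max\{t-d,0\}-O(\eta^3)\ge\tfrac18-O(\eta^3).\qquad\square$$

**Claim 3.** *Suppose a randomized algorithm makes at most $Q$ value and gradient queries to $\Lambda(\cdot,y)$, and for every $y\in\mathcal Y$, with probability at least $2/3$, one of its queries solves $y$. Then $Q\ge d^2\ell/48$.*

*Proof.* We may assume $Q\le d^2\ell$. Draw $d$ independent puzzles as follows. Give each block an infinite tape of independent symbols, each blank with probability $1-1/d$ and otherwise a uniform sign. For $i\le\ell$, let $n_{j,i}$ and $b_{j,i}$ be the position and value of the $i$th nonblank symbol. The last $\ell$ signs of each block, and the index $j^*$, are uniform and independent of everything else.

Since $\mathbb E\,n_{j,\ell}=d\ell$, Markov's inequality and a union bound show that all puzzles are tame except with probability $d^3\ell2^{-\ell}\le1/20$. The function $\Lambda(\cdot,y)$ is defined whether or not they are tame, and we run the algorithm for at most $Q$ queries in either case.

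**Reading the tapes lazily.** A referee answers the queries, reading each tape from left to right only as needed. A block becomes *open* once $\ell$ of its nonblank symbols have been read. At that moment the referee also looks up its last $\ell$ signs and whether it is special. The $i$th piece of a block is *known* once its $i$th nonblank symbol has been read, and the last piece is known once the block is open.

Consider a query $(t,u,w)$. The functions $G_{\xi_s}$ affect the answer only if $|t-s|<\frac12$ for some $s$, in which case the referee works on that puzzle. Let $m$ be the largest value at $u$ of its known pieces, or $-\infty$ if there are none. If block $j$ is not open, and $n$ of its symbols have been read, $i-1$ of them nonblank, give it the *priority*
$$\pi_j=H_{j,i}(u)-2\rho(n+1).$$
By Lemma 2, the referee can compute $\pi_j$, and it bounds the value at $u$ of every unknown piece of the block. Moreover, reading a symbol either opens the block or lowers its priority by at least $2\rho$.

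As long as some priority exceeds $m-2\rho$, the referee reads the next symbol of a block of highest priority, and updates $m$ and the priorities. When this stops, every unknown piece is at most $m-2\rho$ at $u$. The pieces are 1-Lipschitz, so the known ones determine $F_{\xi_s}$ on the ball of radius $\rho$ about $u$. They therefore determine the value and gradient of $G_{\xi_s}$ at $(u,w_s)$.

For the wells, the referee uses the true function if the special block of that puzzle is open, and the constant 1 otherwise. All answers are then functions of what has been looked up. Conditionally on the history, the unread symbols and the last signs of unopened blocks keep their original distribution. A special index that has not been found is uniform among the unopened blocks of its puzzle.

**Many symbols must be read.** Call a query *lucky* if, for some $s$, it has $|w_s-\theta(\xi_s)|<\sigma/2$ while the special block of $\xi_s$ is still unopened when the referee answers. The referee's answer is correct unless the query is lucky. The last $\ell$ signs of an unopened special block give $2^\ell$ equally likely labels, which are $\sigma$-separated. So the probability of any lucky query is at most $Qd2^{-\ell}\le1/20$.

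It follows that, with probability at least $\frac23-\frac1{20}-\frac1{20}\ge\frac12$, some query solves $y$ and no query is lucky. On this event all $d$ special blocks are open.

In a given puzzle, the special block is among the first $\lfloor d/4\rfloor$ blocks opened with probability at most $1/4$. So with probability at least $1/4$, more than $d/4$ of its blocks are opened. Summing over the puzzles, the expected number of nonblank symbols read is at least $d^2\ell/16$.

**Few symbols are read per query.** Call a nonblank symbol $b_{j,i}$ *decisive* for the current query if $h_{j,i}(u)=H_{j,i}(u)$. Given the past, each nonblank symbol is decisive with probability at least $1/2$. So in expectation at most 2 nonblank symbols are read up to and including the first decisive one.

A decisive symbol reveals a piece whose value equals the highest priority, so from then on $m$ is at least every priority. Each block can then be read at most once more during this query. These at most $d$ further symbols are each nonblank with probability $1/d$. Thus a query reads at most 3 nonblank symbols in expectation, and $3Q\ge d^2\ell/16$. $\square$

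*Proof of Proposition 2.* Let $\mathcal R=[-k^{-1/2},k^{-1/2}]^k$ and
$$L(r,y)=\eta^{18}\Lambda(D\sqrt k\,r,\,y).$$
This loss is smooth, and by Claim 2 its Lipschitz constant is at most $\eta^{18}\cdot2\eta^{-9/2}\cdot\eta^{-13}\le1$. The first assertion is Claim 1.

For the second, the choice of $\ell$ gives $\varepsilon\le\eta^{19}\le\eta^{18}/10$. By Claim 2, an $\varepsilon$-optimal report for the point mass at $y$ corresponds to a point that solves $y$. Counting the output as one more query, Claim 3 shows that at least $d^2\ell/48-1$ queries are needed. Since $d\ge k/6$ and $\ell$ is large, this is at least $ck^2\log(1/\varepsilon)$. $\square$

It remains to prove the two lemmas.

*Proof of Lemma 1.* The function $F_\xi+|e_1|+|e_2|$ is convex, with Lipschitz constant at most $1+\sqrt d+\sqrt{3d^3}\le4d^2$. So $G_\xi$ is smooth, convex and 1-Lipschitz, and $|G_\xi-G^\circ_\xi|\le\rho$. Also $|(u_\theta,\theta)|\le d+2\le1/\eta$.

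At $(u_\theta,\theta)$ we have $e_1=e_2=0$. Every $h_{j,i}$ is at most 0 there, since $|\alpha_j-\alpha_{j,i}|<4^{-i}/3$. Hence $G^\circ_\xi(u_\theta,\theta)\le0$.

For a lower bound, we use the identity
$$v-\theta=e_2+\theta e_1+\sum_j(\beta_j-\alpha_j\lambda_j)+\sum_{j\ne j^*}(j+\alpha_j-\theta)\lambda_j .$$
As $|\theta|\le2d$ and $|j+\alpha_j-\theta|\le d$, for a tame puzzle we obtain
$$|v-\theta|\le|e_2|+2d|e_1|+\frac{16d^2}{\sigma}\max_jh_{j,\ell+1}(u)\le\frac{16d^2}{\sigma}\big(4d^2G^\circ_\xi(u,v)+2^{\ell+1}\rho\big).$$
Thus $G^\circ_\xi(u,v)\ge\sigma|v-\theta|/(64d^4)-2^\ell\rho$. In particular $|G_\xi(u_\theta,\theta)|\le(2^\ell+1)\rho\le1$. Finally, if $|v-\theta|\ge\sigma/4$, then
$$G_\xi(u,v)-G_\xi(u_\theta,\theta)\ge\frac{\sigma^2}{256d^4}-(2^\ell+2)\rho\ge2^{-9\ell}-(2^\ell+2)2^{-20\ell}\ge\eta .\qquad\square$$

*Proof of Lemma 2.* Drop the index $j$, and let $A_i=|\beta-\alpha_{i-1}\lambda|$. Then
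$$H_i=4^{-i}\big(A_i+4^{-i}|\lambda|-\tfrac124^{-i}\lambda\big)\ge4^{-i}\big(A_i+\tfrac124^{-i}|\lambda|\big).$$
Since $A_{i+1}\le A_i+4^{-i}|\lambda|$, for $i<\ell$ we have
$$H_{i+1}\le4^{-i-1}\big(A_i+\tfrac{11}{8}4^{-i}|\lambda|\big)\le H_i .$$
Likewise, $h_{\ell+1}\le16^{-\ell-1}(A_\ell+2|\lambda|)\le H_\ell$. $\square$
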